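# Infinite-Width Limit of Deep Attention Networks: Sharp Rates Uniform in the Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many heads and the standard $1/\sqrt n$-scaling, a randomly initialized attention network has a non-Gaussian limit as its width $n$ grows. This was proved for one layer by Sakai, Karakida and Imaizumi, and for deep and looped networks by Zhu and Li. Both theorems fix the sequence length, assume Gaussian weights, and give no rate. We remove these three restrictions. For pre-normalized Transformers with smooth activations, the error of the infinite-width approximation on smooth test functions is at most $C/n$, where $C$ does not depend on the sequence length, the batch size, or the masks. The weights may have any symmetric sub-Gaussian law and, for Lipschitz activations, may be shared between layers. The bound follows from a master theorem for Tensor Programs with attention scores, whose rates we show to be optimal. We also obtain a length-uniform polynomial rate for nonsmooth activations with unshared weights, and a limit theorem for the finite-head neural tangent kernel.

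## 1 Introduction

Infinite-width limits replace a random neural network by a probabilistic model that can be computed layer by layer. The neural network Gaussian process [Nea96] and the neural tangent kernel (NTK) [JGH18] are the basic examples, and Tensor Programs [Yan19] derive such limits for many architectures at once.

Attention behaves differently, because its scores stay random in the limit. Sakai, Karakida and Imaizumi [SKI25] showed that one attention layer with finitely many heads converges to a Gaussian mixture. Zhu and Li [ZL26] extended this to finitely many layers with weight sharing. Two gaps remain.

(i) *Sequence length.* Both theorems keep the number of tokens $s$ fixed as $n\to\infty$, whereas practical contexts are often much longer than the width. Growing $s$ is posed as a problem in [SKI25]. For $s>n$ the $s\times s$ score matrix is singular, so its whole law is in general far from the Gaussian limit in total variation.

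(ii) *Accuracy.* Neither theorem bounds the error at finite width, even for fixed $s$.

We close both gaps with a single estimate. Our contributions are the following.

- *Uniformity in the sequence length.* We bound the finite-width error of deep attention networks with a constant independent of $s$. No relation between $s$ and $n$ is required, and looped networks are included.
- *Optimal rates.* The error is $O(1/n)$ when query matrices are used only to form queries, as in Transformers. It is $O(1/\sqrt n)$ under the more general weight sharing of [SKI25, ZL26]. Neither exponent can be improved.
- *Universality and gradients.* The limit is the same for all symmetric sub-Gaussian weights of given variances. The finite-head NTK converges with the same uniformity.
- *Proof by interpolating the width.* We give each neuron a continuous weight and pass smoothly from width $n$ to width $n+1$. No covariance matrix is inverted and no union bound over tokens is taken.

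### 1.1 Related Works

Gaussian limits of attention are known under $1/n$-scaling [Yan19] and for infinitely many heads [HBSN20]. The closest results to ours are [SKI25] and [ZL26], recalled in Section 2.2. The limiting law is theirs wherever their theorems apply. The idea of regarding limiting variables as functions of the score history also appears in [ZL26].

Rates of order $1/n$ are known for fully connected networks [FHM+25, Tre23]. For Tensor Programs with Lipschitz nonlinearities, [AMT26] proves Wasserstein bounds of order $n^{-1/2}$, and [Mos26] extends them to backward passes. These results use a stronger metric than ours. They concern Gaussian limits of fixed programs, so they do not cover random limiting scores. The central limit theorem of [WBG+26] treats programs in which all matrix products precede the scalars. For long contexts, [HCK25] studies the spectrum of one attention matrix when $s$ is proportional to $n$, and [BCL+26] classifies scaling limits of attention as the context grows.

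We use the universality theorem of Golikov and Yang [GY22] to identify the limit. Their strategy of bounding all moments of all derivatives by induction is also the model for Lemma B.3, although we differentiate in different variables. Comparing sizes $n$ and $n+1$ is the cavity idea [Tal11], and the resulting $1/n$ error is analogous to weak propagation of chaos [CST22]. Dimension-free bounds on softmax derivatives are standard in high-dimensional Gaussian approximation [CCK13].

## 2 Preliminary

### 2.1 Notation and Setup of Neural Networks

A function is *polynomially smooth* if it is $C^\infty$ and each of its derivatives is polynomially bounded. It is *pseudo-Lipschitz* if $|\phi(x)-\phi(y)|\le K|x-y|(1+|x|^D+|y|^D)$ for some $K,D$. We identify a scalar with the constant vector in $\mathbb R^n$.

**Programs.** A program starts from a finite set $\mathcal V_0$ of initial vectors and has $L$ lines. Each line creates a family of vectors indexed by an *arbitrary finite set* $I$. The arguments of the $i$-th member may be any initial vectors or outputs of earlier lines. The matrices and the nonlinearity are common to the line. There are six rules.

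- **MatMul:** $h^i=Wx^i$.
- **Nonlin:** $h^i_\alpha=\phi(x^{i,1}_\alpha,\dots,x^{i,k}_\alpha)$.
- **Mean:** $h^i=n^{-1}\sum_\beta x^i_\beta$.
- **Norm:** $h^i=x^{i,1}\big(\varepsilon+\sum_{b\le k}|x^{i,b}|^2/n\big)^{-1/2}$, with $\varepsilon>0$.
- **Score:** $p^i=n^{-1/2}(Wx^i)^\top(W'y^i)$, with $W\ne W'$. We call $W$ the *query matrix*, and $g=Wx^i$ and $g'=W'y^i$ the query and key vectors.
- **Attend:** given a finite set $J_i$, positive deterministic numbers $\mu_{ij}$ with $\sum_{j\in J_i}\mu_{ij}=1$, earlier scores $p^{i,j}$ (the *logits*), and earlier vectors $v^{i,j}$ (the *values*),
$$h^i=\sum_{j\in J_i}A_{ij}v^{i,j},\qquad A_{ij}=\frac{\mu_{ij}e^{p^{i,j}}}{\sum_{l\in J_i}\mu_{il}e^{p^{i,l}}}.$$

The sets $J_i$ encode masks, and the $\mu_{ij}$ encode additive positional biases.

The *skeleton* of a program is the list of its rules, with their matrix names, nonlinearities, and parameters $k,\varepsilon$. It does not include $\mathcal V_0$, the sets $I$ and $J_i$, the numbers $\mu_{ij}$, or the choice of arguments. A Transformer has the same skeleton for every sequence length and batch size.

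**Weight initialization.** Fix $B\ge1$. The following variables are independent, and their entry laws do not depend on $n$.

1. Each matrix is $W=\bar W/\sqrt n$. The entries of $\bar W$ are i.i.d. and symmetric, with variance $\sigma_W^2>0$ and $\mathbb E\exp(\bar W_{11}^2/B^2)\le2$.
2. The slices $(h_\alpha)_{h\in\mathcal V_0}$, $\alpha\in[n]$, are copies of a Gaussian vector $(Z^h)_{h\in\mathcal V_0}$ with $\mathbb E(Z^h)^2\le B^2$. Its covariance is otherwise arbitrary and may be singular.

### 2.2 Distribution of Attention in Previous Setups

Let $h^1,\dots,h^k$ be vectors of the program, possibly scores, and let $\psi:\mathbb R^k\to\mathbb R^m$. The object of study is
$$\theta_n=\frac1n\sum_{\alpha=1}^n\psi(h^1_\alpha,\dots,h^k_\alpha).$$

**One layer.** Theorem 3.1 of [SKI25] treats a fixed program with Gaussian weights in which scores enter only the last nonlinearity. For bounded pseudo-Lipschitz $\psi$, it states that $\theta_n$ converges in distribution to a conditional expectation given a Gaussian score vector.

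**Several layers.** Theorems 1 and 2 of [ZL26] allow scores to enter later matrix products and later scores. The program is again fixed, the weights are Gaussian, and the conclusion is convergence in distribution.

## 3 Main Theorem

### 3.1 Limiting Distribution

Number all scores $p_1,\dots,p_r$ in the order of their lines. For $a\in\mathbb R^r$, the *frozen program* uses the constant $a_l$ in place of $p_l$. Write $h(a)$ for its vectors, and $g^l(a),g'^l(a)$ for the query and key vectors of the $l$-th score. The same weights are used for every $a$.

**Definition 3.1 (Limiting distribution).**

**(A) Vectors.** Define $Z^h(a)$ recursively, jointly in $h$ and $a$.

1. For $h\in\mathcal V_0$, let $Z^h(a)=Z^h$. For a score, let $Z^{p_l}(a)=a_l$.
2. The variables $Z^{Wx}(a)$ are jointly centered Gaussian and independent of $(Z^h)_{h\in\mathcal V_0}$, with
$$\operatorname{Cov}\big(Z^{Wx}(a),Z^{W'y}(b)\big)=1\{W=W'\}\,\sigma_W^2\,\mathbb E[Z^x(a)Z^y(b)].$$
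3. The other rules act on the $Z$'s by the same formulas, with coordinate averages replaced by expectations.

**(B) Scores.** Let $\mathring P=(\mathring P_l(a))$ be the continuous centered Gaussian field with
$$\operatorname{Cov}\big(\mathring P_l(a),\mathring P_j(b)\big)=\mathbb E\big[Z^{g^l}(a)Z^{g'^l}(a)Z^{g^j}(b)Z^{g'^j}(b)\big].$$
Set recursively
$$\mathring p_l=\mathring P_l(\mathring p_1,\dots,\mathring p_{l-1},0,\dots,0).\tag{1}$$
Given $\mathring p=a$, let $(Z^h)_h$ have the law of $(Z^h(a))_h$. Finally, put
$$\mathring\theta=\mathbb E[\psi(Z^{h^1},\dots,Z^{h^k})\mid\mathring p].$$

The existence of a continuous version of $\mathring P$ is proved in Appendix B.5.

If each matrix occurs in only one line, the fields of different lines are independent. Then (B) reduces to the following recursion. Given the scores $a$ of earlier lines, the scores of the next Score line are centered Gaussian with covariance
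$$\sigma_W^2\sigma_{W'}^2\,\mathbb E[Z^{x^i}(a)Z^{x^j}(a)]\,\mathbb E[Z^{y^i}(a)Z^{y^j}(a)].\tag{2}$$
For such programs we use (2) as the definition also when the nonlinearities are only pseudo-Lipschitz.

### 3.2 Statement

We first recall the result for programs without scores.

**Fact 3.1** ([GY22, Theorem 3.7], without transposes). *Consider a fixed program of MatMul, Nonlin and Mean lines, initialized as in Section 2.1. If $\psi$ and all nonlinearities are polynomially smooth, then $\theta_n\to\mathbb E\psi(Z^{h^1},\dots,Z^{h^k})$ in $L^q$ for every $q<\infty$.*

Call a vector *normalized* if it is an output of Norm, of Nonlin with bounded $\phi$, or of MatMul applied to a normalized vector. The *core* of a program consists of all lines up to the last one that produces a logit.

**Assumption 3.1.** At least one of the following holds.

- **(a) Bounded context.** Every Attend line has $|J_i|\le B$ for all $i$.
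- **(b) Unshared queries.** In each Score line of the core, the arguments are normalized and the query matrix occurs in no earlier line.
- **(c) Shared queries.** Within the core, the arguments of Score lines and the values of Attend lines are normalized, all nonlinearities are Lipschitz, scores are used only as logits, and query matrices occur in no other role.

Every fixed program satisfies (a) for some $B$. Conditions (b) and (c) put no restriction on the sizes of the index sets.

We say that a program has *separated queries* if no query matrix is used in a MatMul line or as the second matrix of a Score line. Write $\|f\|_{C^4}=\max_{|\nu|\le4}\sup|\partial^\nu f|$.

**Theorem 3.1.** *Consider a program initialized as in Section 2.1 and satisfying Assumption 3.1. Suppose that $\psi$ and all nonlinearities are polynomially smooth. Let $\kappa=1$ if the program has separated queries, and $\kappa=1/2$ otherwise. Then, for all $n\ge1$ and $f\in C^4(\mathbb R^m)$ with $\|f\|_{C^4}<\infty$,*
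$$\big|\mathbb Ef(\theta_n)-\mathbb Ef(\mathring\theta)\big|\le C\,\|f\|_{C^4}\,n^{-\kappa}.$$
*The constant $C$ depends only on the skeleton, $B$ and $\psi$.*

Unless stated otherwise, $C$ denotes a constant with this dependence, and subscripts indicate further dependence.

**Corollary 3.2 (Coordinatewise convergence).** *If in addition $\psi$ is bounded, then for every $\alpha\in[n]$,*
$$\big|\mathbb E\psi(h^1_\alpha,\dots,h^k_\alpha)-\mathbb E\psi(Z^{h^1},\dots,Z^{h^k})\big|\le Cn^{-\kappa}.$$

Without weight sharing between lines, smoothness can be dropped at the cost of the exponent.

**Theorem 3.3 (Nonsmooth nonlinearities).** *Suppose that each matrix occurs in only one line, all arguments of Score lines are normalized, and $\psi$ and all nonlinearities are pseudo-Lipschitz. There are $C,c>0$, depending only on the skeleton, $B$ and $\psi$, such that*
$$|\mathbb Ef(\theta_n)-\mathbb Ef(\mathring\theta)|\le Cn^{-c}$$
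*for all $n$ and all $1$-Lipschitz $f$ with $|f|\le1$.*

Our programs contain no transposes, but Theorem 3.1 still controls the NTK. For the outputs $F=(h^1_1,\dots,h^k_1)^\top$, define
$$K_n=\sum_W\sum_{\alpha,\beta}\frac{\partial F}{\partial\bar W_{\alpha\beta}}\Big(\frac{\partial F}{\partial\bar W_{\alpha\beta}}\Big)^{\!\top}.$$

**Corollary 3.4 (Finite-head NTK).** *Under the hypotheses of Theorem 3.1, $K_n$ converges in distribution to a possibly random matrix $\mathring K$. For every positive semidefinite $k\times k$ matrix $S$,*
$$\big|\mathbb Ee^{-\operatorname{tr}(SK_n)}-\mathbb Ee^{-\operatorname{tr}(S\mathring K)}\big|\le C_S\,n^{-\kappa}.$$

**Example 3.1 (Deep and looped Transformers).** A pre-normalized block with $H$ heads maps $(h^i)_{i\in[s]}$ to $(\tilde h^i)_{i\in[s]}$ by
$$x^i=\operatorname{Norm}(h^i),\qquad p^{(b)}_{ij}=n^{-1/2}(W^{Q,b}x^i)^\top(W^{K,b}x^j),$$
$$y^i=h^i+\frac1{\sqrt H}\sum_{b=1}^H\sum_{j\in J_i}A^{(b)}_{ij}W^{O,b}W^{V,b}x^j,\qquad \tilde h^i=y^i+W^2\phi\big(W^1\operatorname{Norm}(y^i)\big).$$
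This takes $4H+7$ lines for every $s$, and the queries are separated. Stack a fixed number of blocks.

- If the blocks are independent and $\phi$ is polynomially smooth, then (b) holds.
- If the blocks share their weights and $\phi$ is also Lipschitz, as GELU, SiLU and $\tanh$ are, then (c) holds.

In both cases,
$$\sup_{s\ge1}\ \sup_{\text{inputs, masks, biases}}\big|\mathbb Ef(\theta_n)-\mathbb Ef(\mathring\theta)\big|\le\frac{C\|f\|_{C^4}}n,\tag{3}$$
where the inputs range over the Gaussian embeddings of Section 2.1. For independent ReLU blocks, Theorem 3.3 gives the same uniformity with rate $n^{-c}$.

**Remark 3.1.** For polynomially smooth nonlinearities, case (a) contains the programs of [SKI25] and [ZL26], and adds a rate and universality to their conclusions. Theorem 3.3 covers the multi-head example of [SKI25], placed after a feed-forward network, with its original pseudo-Lipschitz hypothesis and arbitrary $s$.

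## 4 Proof Sketch of Theorem 3.1

Fix $n$ and put
$$N=n+1,\qquad\tau=n^{-1/2},\qquad T=[-\tau,\tau]^N.$$
Note that $N\tau^2\le2$. Sample the matrices and initial vectors at width $N$. For $t\in T$, the *weighted program* is obtained by the replacements
$$(Wx)_\alpha\to\sum_\beta t_\beta\bar W_{\alpha\beta}x_\beta,\qquad\frac1n\sum_\beta x_\beta\to\sum_\beta t_\beta^2x_\beta,\qquad\frac{g^\top g'}{\sqrt n}\to\sum_\beta t_\beta g_\beta g'_\beta.$$
In Norm, $|x|^2/n$ becomes $|x|_t^2:=\sum_\beta t_\beta^2x_\beta^2$. Set $\theta(t)=\sum_\beta t_\beta^2\psi(h^1_\beta,\dots,h^k_\beta)$. At the two points
$$t^-=(\tau,\dots,\tau,0),\qquad t^+=(N^{-1/2},\dots,N^{-1/2}),$$
the variable $\theta(t)$ has the law of $\theta_n$ and of $\theta_{n+1}$, respectively.

There are at most $2L$ matrices. By Fact A.1, there is $R=R(B,L)$ such that
$$\Omega=\{\|\bar W\|_{\rm op}\le R\sqrt N\text{ for all }W\}$$
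has probability at least $1-e^{-N}$. Let $\mathbb P_*=\mathbb P(\,\cdot\mid\Omega)$ and
$$\Phi(t)=\mathbb E_*f(\theta(t)).$$
Appendix B proves the following three propositions.

**Proposition 4.1.** *Every partial derivative of $\Phi$ of order at most four is bounded on $T$ by $C\|f\|_{C^4}$.*

**Proposition 4.2.** *The function $\Phi$ is symmetric, and $\partial_\beta\Phi=0$ on $\{t_\beta=0\}$. With separated queries, $\Phi$ is even in each coordinate.*

**Proposition 4.3.** *For each fixed program, $\theta_n$ converges in distribution to $\mathring\theta$.*

Proposition 4.1 carries the uniformity in $s$. Sums over neurons are controlled by a sign symmetry that holds exactly when one neuron has weight zero. Sums over tokens are convex combinations, and they are controlled by exponential moments of the logits.

*Proof of Theorem 3.1.* By Propositions 4.1 and 4.2 and Lemma A.3,
$$|\Phi(t^+)-\Phi(t^-)|\le C\|f\|_{C^4}n^{-1-\kappa}.$$
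Removing the conditioning changes each expectation by at most $2e^{-N}\sup|f|$. Hence
$$|\mathbb Ef(\theta_{n+1})-\mathbb Ef(\theta_n)|\le C\|f\|_{C^4}n^{-1-\kappa}.$$
Keep the program fixed, sum over all widths from $n$ onward, and apply Proposition 4.3. That proposition only identifies the limit, so it does not affect the constant. ∎

## 5 Sharpness and Discussion

### 5.1 Effect of Finite Width

**Proposition 5.1.** *Both exponents in Theorem 3.1 are optimal, already for Gaussian weights and one score.*

*Proof.* Let $x$ be the all-ones vector and $\sigma_W=\sigma_{W'}=1$. Then $g=Wx$ and $g'=W'x$ are independent standard Gaussian vectors. Their score $p$ has limit $\mathring p\sim N(0,1)$, and
$$\mathbb E\cos(\lambda p)=(1+\lambda^2/n)^{-n/2}.$$
For $\theta_n=p$ the queries are separated, and
$$\mathbb E\cos\theta_n-\mathbb E\cos\mathring\theta=\frac{e^{-1/2}}{4n}+O(n^{-2}).$$
Now add MatMul lines producing $g$ and $g'$, and take $\psi(p,g,g')=p+gg'$. Then $\theta_n=(1+n^{-1/2})p$ and $\mathring\theta=\mathring p$. The difference becomes $-e^{-1/2}n^{-1/2}+O(n^{-1})$. ∎

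### 5.2 Long Contexts

Suppose the initial tokens are independent standard Gaussian vectors. The limiting score matrix of the first block then has i.i.d. Gaussian entries and rank $s$, while its finite-width counterpart has rank at most $n$. For $s>n$ the two laws are mutually singular. Nevertheless, (3) approximates any fixed number of outputs, each of which may depend on every score of the earlier blocks.

The bound also lets us exchange limits. If, for a sequence of inputs, $\mathring\theta$ converges in law as $s\to\infty$, then by (3) $\theta_n$ has the same limit along *every* sequence with $n,s\to\infty$.

## 6 Conclusion

The non-Gaussian infinite-width model of attention is accurate for arbitrarily long sequences. For smooth Transformers its error is $O(1/n)$, including under weight sharing and non-Gaussian initialization.

Our constants depend on the depth and the number of heads, and we study only initialization. For nonsmooth activations we do not claim an optimal exponent. We also do not treat nonsmooth activations together with weight sharing; at fixed $s$, that case is covered qualitatively by [ZL26].

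## A Mathematical Tools

### A.1 Basics

**Fact A.1** ([Ver18, Theorem 4.4.5]). *For an $N\times N$ matrix $\bar W$ as in Section 2.1 and $u>0$, we have $\|\bar W\|_{\rm op}\le C_0B(2\sqrt N+u)$ with probability at least $1-2e^{-u^2}$, where $C_0$ is absolute.*

**Fact A.2** (Gaussian concentration, [BLM13, Theorem 5.5]). *If $\xi$ is a standard Gaussian vector and $M$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{\lambda M(\xi)}\le\exp(\lambda\mathbb EM(\xi)+\lambda^2\Lambda^2/2)$.*

**Fact A.3** (Sudakov–Fernique, [AT07, Theorem 2.2.3]). *Let $X,Y$ be continuous Gaussian processes on a compact metric space, not necessarily centered. If $\mathbb EX_a=\mathbb EY_a$ and $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*

The next lemma uses the argument of [LT91, Lemma 4.6].

**Lemma A.1.** *Let $G$ be a matrix of independent standard Gaussians. There is $K=K(B)$ such that $\mathbb EF(\bar W/K)\le\mathbb EF(G)$ for every nonnegative convex $F$.*

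*Proof.* By independence it suffices to replace one entry $w$ by a standard Gaussian $\xi$. For an absolute constant $K_1\ge1$,
$$\mathbb P(|w|>u)\le2e^{-u^2/B^2}\le K_1\mathbb P(B|\xi|>u)\qquad(u\ge0).$$
Let $\eta$ be an independent Bernoulli variable of mean $1/K_1$. Then $|\eta w|/B$ is stochastically dominated by $|\xi|$. With $K=K_1B$,
$$\mathbb EF(w/K)\le\mathbb EF(\eta w/B)\le\mathbb EF(\xi).$$
The first step is Jensen's inequality. The second uses symmetry and the monotonicity of $F(u)+F(-u)$ on $[0,\infty)$. ∎

### A.2 Softmax Averages

For a probability vector $\mu$ and random logits $p_j$, write
$$\rho_j=\frac{e^{p_j}}{\sum_l\mu_le^{p_l}},\qquad\langle U\rangle=\sum_j\mu_j\rho_jU_j.$$
If $p$ and $U$ depend on a parameter, then
$$\partial\langle U\rangle=\langle\partial U\rangle+\langle U\,\partial p\rangle-\langle U\rangle\langle\partial p\rangle.\tag{4}$$

**Lemma A.2.** *For $\lambda>0$ and $q\ge1$,*
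$$\mathbb E\rho_j^\lambda\le\max_l\mathbb Ee^{2\lambda|p_l|},\qquad\mathbb E|\langle U\rangle|^q\le\max_l\big(\mathbb Ee^{4|p_l|}\big)^{1/2}\max_j\|U_j\|_{L^{2q}}^q.$$

*Proof.* Convexity of $x\mapsto x^{-\lambda}$ gives $\rho_j^\lambda\le\sum_l\mu_le^{\lambda(p_j-p_l)}$. Convexity of $|x|^q$ gives $|\langle U\rangle|^q\le\sum_j\mu_j\rho_j|U_j|^q$. Apply the Cauchy–Schwarz inequality to each summand. ∎

### A.3 Symmetric Functions

**Lemma A.3.** *Let $\Phi\in C^4(T)$ be symmetric, with all partial derivatives of order at most four bounded by $M$. Suppose $\partial_\beta\Phi=0$ on $\{t_\beta=0\}$ for every $\beta$. Then $|\Phi(t^+)-\Phi(t^-)|\le2Mn^{-3/2}$. If $\Phi$ is even in each coordinate, the bound improves to $2Mn^{-2}$.*

*Proof.* We have $\partial_\beta\Phi=2t_\beta G_\beta$, where
$$G_\beta(t)=\frac12\int_0^1(\partial_\beta^2\Phi)(t_1,\dots,vt_\beta,\dots,t_N)\,dv.$$
Join $t^-$ to $t^+$ inside $T$ by
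$$t(u)=\Big(\sqrt{\tfrac{1-u}n},\dots,\sqrt{\tfrac{1-u}n},\sqrt u\Big),\qquad0\le u\le1/N.$$
On this path $G_1=\dots=G_n$ by symmetry, so $\frac d{du}\Phi(t(u))=G_N-G_1$ for $u>0$.

Let $t^0$ be $t(u)$ with its first and last coordinates set to zero. Symmetry gives $\partial_1^2\Phi(t^0)=\partial_N^2\Phi(t^0)$. The points in the integrals for $G_1$ and $G_N$ differ from $t^0$ only in these two coordinates, by at most $\tau$ in each. Hence $|G_N-G_1|\le2M\tau$.

If $\Phi$ is even, the first derivatives of $\partial_1^2\Phi$ and $\partial_N^2\Phi$ in these two coordinates vanish at $t^0$. Taylor's formula then gives $|G_N-G_1|\le2M\tau^2$. Integrating over $u$ proves both bounds. ∎

## B Remaining Proofs

### B.1 Elementary Properties of the Weighted Program

Query and key vectors are counted among the vectors below. For a fixed program and fixed $N$, each $t$-derivative of each variable is bounded on $T$ by a polynomial in the sampled entries. We may therefore differentiate under expectations.

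The measure $\mathbb P_*$ satisfies $\mathbb E_*X\le2\mathbb EX$ for $X\ge0$. Both $\mathbb P$ and $\mathbb P_*$ are invariant under relabeling the neurons, and under flipping the sign of one row or one column of one matrix.

On the hyperplane $\{t_\beta=0\}$, the $\beta$-th term of every sum over neurons vanishes. Induction over the lines gives two properties there.

- **(D1)** No vector depends on column $\beta$ of any matrix.
- **(D2)** No coordinate $h_\gamma$ with $\gamma\ne\beta$, and hence no scalar, depends on row $\beta$ of any matrix.

Write $tx=(t_\beta x_\beta)_\beta$, so that $|x|_t=|tx|$. If $\|\bar W\|_{\rm op}\le R\sqrt N$, then
$$|\bar W(tx)|_t\le\tau R\sqrt N\,|x|_t\le\sqrt2R\,|x|_t.\tag{5}$$
Thus a normalized vector satisfies $|x|_t\le C$ whenever the matrices used to compute it obey the norm bound. Finally, a score can be written as
$$p=\bar W\cdot\big[(tg')(tx)^\top\big],\tag{6}$$
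where $\cdot$ denotes the entrywise inner product.

### B.2 Exponential Moments of the Logits

**Lemma B.1.** *Under Assumption 3.1(b) or (c), every score $p$ of the core satisfies $\sup_{t\in T}\mathbb E_*e^{\lambda|p|}\le C_\lambda$ for all $\lambda>0$.*

*Proof.* Fix $t\in T$.

**Case (b).** Condition on everything except the query matrix $W$, and suppose the other matrices obey the norm bound. The matrix in brackets in (6) is then deterministic, with Frobenius norm at most $C$. The entries of $\bar W$ are independent, centered and sub-Gaussian, so the conditional expectation of $e^{\lambda|p|}$ is at most $2e^{C\lambda^2}$. Integrate and divide by $\mathbb P(\Omega)\ge1/2$. This case does not use smoothness.

**Case (c).** Condition on everything except the query matrices of the core, and suppose the other matrices obey the norm bound. As before, it suffices to bound the conditional expectation, which we denote by $\mathbb E$.

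*Step 1: removing the dependence on the queries.* Replace each attention row $(A_{ij})_{j\in J_i}$ of the core by an arbitrary probability vector. Collect these vectors in a parameter $z$, which ranges over a compact product of simplices. Scores serve only as logits and query matrices have no other role. Therefore every key vector, and every output of the core other than a score, becomes a *deterministic* continuous function $h(z)$. Its actual value is $h(A)$, where $A$ collects the actual attention rows. Normalized vectors satisfy $|h(z)|_t\le C$ for all $z$.

For continuous functions $u(z)$, with values in a Euclidean space, and $\pi(z)\ge0$, define
$$w(u,\pi)=\mathbb E_\xi\sup_z\,[\xi\cdot u(z)-\pi(z)],$$
where $\xi$ is standard Gaussian. If $|u(z)-u(z')|^2\le\Lambda^2\sum_l|u_l(z)-u_l(z')|^2$ for all $z,z'$, then
$$w\Big(u,\Lambda\sum_l\pi_l\Big)\le\Lambda\sum_lw(u_l,\pi_l).\tag{7}$$
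Indeed, apply Fact A.3 with the comparison process $\Lambda\sum_l[\xi_l\cdot u_l(z)-\pi_l(z)]$, where the $\xi_l$ are independent.

Call $\pi$ *admissible* if $\mathbb Ee^{\lambda\pi(A)}\le C_\lambda$ for all $\lambda>0$. By Hölder's inequality, a bounded multiple of a sum of boundedly many admissible functions is admissible. We prove two claims together by induction over the lines of the core.

- (I) Each $h(z)$ above has an admissible $\pi$ with $w(th,\pi)\le C$.
- (II) Each score satisfies $\mathbb Ee^{\lambda|p|}\le C_\lambda$ for all $\lambda>0$.

*Step 2: Lipschitz rules.* An initial vector does not depend on $z$, so $\pi=0$ works. The rules MatMul, Nonlin, Mean and Norm are $C$-Lipschitz for $|\cdot|_t$. This follows, respectively, from (5), from the assumption on $\phi$, from $|t|^2\le2$, and from the fact that $x\mapsto x/\sqrt{\varepsilon+|x|^2}$ is $\varepsilon^{-1/2}$-Lipschitz. Hence (7) gives (I) for these rules and for key vectors.

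*Step 3: Attend.* Write one output as $h(z)=\sum_jz_jv^j(z)$, where $(z_j)$ is the relevant row of $z$. Let $\pi_j$ be given by (I) for $v^j$, and set
$$\pi(z)=\sum_jz_j\pi_j(z)+\sum_jz_j\log\frac{z_j}{\mu_j},\qquad M_j(\xi)=\sup_z\,[\xi\cdot tv^j(z)-\pi_j(z)].$$
The second sum is a relative entropy, so $\pi\ge0$. The values are normalized, so $M_j$ is $C$-Lipschitz. Its mean is at most $C$, and Fact A.2 gives $\mathbb E_\xi e^{M_j}\le C$. By Jensen's inequality,
$$\xi\cdot th(z)-\pi(z)\le\sum_jz_j\Big(M_j-\log\frac{z_j}{\mu_j}\Big)\le\log\sum_j\mu_je^{M_j}.$$
Therefore $w(th,\pi)\le\log\sum_j\mu_j\mathbb E_\xi e^{M_j}\le C$.

At the actual row $A_j=\mu_j\rho_j$, Jensen's inequality also gives
$$e^{\lambda\pi(A)}\le\sum_j\mu_j\rho_j^{1+\lambda}e^{\lambda\pi_j(A)}.$$
Its expectation is at most $C_\lambda$, by the Cauchy–Schwarz inequality, Lemma A.2, and (II) for the earlier scores. Thus $\pi$ is admissible.

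*Step 4: Score.* Let $u(z)=(tg'(z))(tx(z))^\top$. Both factors are bounded, so $|u(z)|\le C$ and
$$|u(z)-u(z')|^2\le C\big(|g'(z)-g'(z')|_t^2+|x(z)-x(z')|_t^2\big).$$
By (7) there is an admissible $\pi$ with $w(u,\pi)\le C$. The function $M(G)=\sup_z[G\cdot u(z)-\pi(z)]$ is convex and $C$-Lipschitz. Lemma A.1 and Fact A.2 give $\mathbb Ee^{\lambda M(\pm\bar W/K)}\le C_\lambda$. By (6),
$$\pm p/K\le M(\pm\bar W/K)+\pi(A).$$
The Cauchy–Schwarz inequality now gives (II). ∎

### B.3 Proof of Proposition 4.1

For a random smooth function $F$ on $T$, put
$$\|F\|_{d,q}=\sup_{t\in T}\max_{|\nu|\le d}\|\partial^\nu F(t)\|_{L^q(\mathbb P_*)}.$$
Call a collection of such functions *regular* if all its members satisfy $\|F\|_{d,q}\le C_{d,q}$ for all $d$ and $q$. By the chain rule and Hölder's inequality, a fixed polynomially smooth function of regular arguments is regular.

**Lemma B.2 (Cancellation).** *Let $Y_1,\dots,Y_N$ be regular. Suppose that for each $\beta$ there is a measure-preserving map of the sample space which, on $\{t_\beta=0\}$, changes the sign of $Y_\beta$ and fixes every $Y_\gamma$ with $\gamma\ne\beta$. Then, for even $q$,*
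$$\Big\|\sum_\beta t_\beta Y_\beta\Big\|_{d,q}\le C_{d,q}\max_\beta\|Y_\beta\|_{d+q,q}.$$

*Proof.* Let $y$ denote the maximum on the right, and fix $\nu$ with $|\nu|\le d$. At most $d$ indices have $\nu_\beta>0$, and their terms contribute at most $C_dy$ to the $L^q$ norm of the $\nu$-th derivative. The remaining part of that derivative is $\sum_{\beta:\nu_\beta=0}t_\beta\,\partial^\nu Y_\beta$. Its $q$-th moment equals
$$\sum_{\beta_1,\dots,\beta_q}t_{\beta_1}\cdots t_{\beta_q}M_{\boldsymbol\beta}(t),\qquad M_{\boldsymbol\beta}(t)=\mathbb E_*\prod_{l=1}^q\partial^\nu Y_{\beta_l}(t),$$
where all indices satisfy $\nu_{\beta_l}=0$.

Consider a tuple in which $m_1$ indices occur once and $m_2$ further indices occur at least twice. Then $m_1+2m_2\le q$. Let $\beta$ occur once. Since $\nu_\beta=0$, the assumed sign identities on $\{t_\beta=0\}$ can be differentiated by $\partial^\nu$. The product therefore changes sign under the corresponding map, and $M_{\boldsymbol\beta}=0$ on that hyperplane.

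Apply the fundamental theorem of calculus in each of these $m_1$ coordinates. With the product rule and Hölder's inequality, this gives
$$|M_{\boldsymbol\beta}(t)|\le\tau^{m_1}q^{m_1}y^q.$$
There are at most $C_qN^{m_1+m_2}$ such tuples. Their total contribution is at most
$$C_qN^{m_1+m_2}\tau^{q+m_1}y^q\le C_q(N\tau^2)^{m_1+m_2}y^q\le C_qy^q.$$
Summing over $m_1$ and $m_2$ completes the proof. ∎

**Lemma B.3.** *The coordinates of all vectors of the weighted program, together with those of $\theta$, are regular.*

*Proof.* Initial coordinates and matrix entries are regular. We proceed by induction over the $L$ lines.

*Nonlin.* This is the closure property noted above.

*Mean.* The derivative $\partial^\nu\sum_\beta t_\beta^2x_\beta$ equals $\sum_\beta t_\beta^2\partial^\nu x_\beta$ plus at most $2|\nu|$ terms. Each extra term is a derivative of some $x_\beta$ with a coefficient bounded in terms of $|\nu|$. Since $\sum_\beta t_\beta^2\le2$, the output is regular.

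*Norm.* This is a composition of the previous two rules, after extending $(\varepsilon+u)^{-1/2}$ from $[0,\infty)$ to a polynomially smooth function on $\mathbb R$. The same two rules produce $\theta$.

*MatMul, queries and keys.* For coordinate $\alpha$, take $Y_\beta=\bar W_{\alpha\beta}x_\beta$. By (D1), flipping column $\beta$ of $\bar W$ satisfies the hypothesis of Lemma B.2.

*Score.* Take $Y_\beta=g_\beta g'_\beta$ and flip row $\beta$ of the query matrix. On $\{t_\beta=0\}$, (D2) shows that this fixes $x_\gamma$, $y_\gamma$ and $Y_\gamma$ for $\gamma\ne\beta$. It therefore changes the sign of $g_\beta=\sum_{\gamma\ne\beta}t_\gamma\bar W_{\beta\gamma}x_\gamma$. It fixes $g'_\beta$ because $W'\ne W$. So Lemma B.2 applies.

*Attend.* By iterating (4), $\partial^\nu\langle v_\alpha\rangle$ is a signed sum of at most $C_{|\nu|}$ products of at most $|\nu|+1$ averages $\langle U\rangle$. Each $U_j$ is a product of at most $|\nu|+1$ derivatives, of order at most $|\nu|$, of the $j$-th value coordinate and the $j$-th logit. Its moments are bounded uniformly in $j$ by induction. In case (a), use $|\langle U\rangle|\le\sum_j|U_j|$. In cases (b) and (c), use Lemmas A.2 and B.1.

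None of these estimates depends on the size of $I$. The size of $J_i$ enters only in case (a), where it is at most $B$. ∎

Proposition 4.1 follows from the regularity of $\theta$ and the chain rule. ∎

### B.4 Proof of Proposition 4.2

Invariance under relabeling the neurons shows that $\Phi$ is symmetric.

Next fix $\beta$ and a point with $t_\beta=0$. Let $\Gamma$ be the finite group generated by the flips of row $\beta$ and of column $\beta$ of the individual matrices. By (D1) and (D2), all $h_\gamma$ with $\gamma\ne\beta$ are $\Gamma$-invariant. We claim that $\partial_\beta h_\gamma$ has average zero over $\Gamma$ for every $\gamma\ne\beta$.

By the chain rule, $\partial_\beta h_\gamma$ has two parts. The first is a linear combination of earlier derivatives $\partial_\beta x_\delta$, $\delta\ne\beta$, with $\Gamma$-invariant coefficients. It has average zero by induction. The second comes from the $\beta$-th term of a sum over neurons, if the rule contains one.

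- For a matrix product it is $\bar W_{\gamma\beta}x_\beta$, which is odd under a column flip.
- For Mean and Norm it is zero, because of the factor $t_\beta^2$.
- For Score it is $g_\beta g'_\beta$, which is odd under a row flip.

This proves the claim. The same chain rule shows that $\partial_\beta f(\theta)$ has average zero over $\Gamma$. Since $\Gamma$ preserves $\mathbb P_*$, we obtain $\partial_\beta\Phi=0$.

Finally, suppose the queries are separated, and let $t$ be arbitrary. Replace $t_\beta$ by $-t_\beta$, flip column $\beta$ of every matrix, and flip row $\beta$ of every query matrix. The products $t_\gamma\bar W_{\alpha\gamma}$ are unchanged, except in row $\beta$ of a query matrix, where they change sign. By induction over the lines, only the coordinates $g_\beta$ of query vectors change sign, and each $t_\beta g_\beta g'_\beta$ is unchanged. Hence $\theta$ is unchanged, and $\Phi$ is even in $t_\beta$. ∎

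### B.5 Proof of Proposition 4.3

In this subsection the constants may depend on the whole program. At width $n$, define the random fields
$$P_{n,l}(a)=\frac{g^l(a)^\top g'^l(a)}{\sqrt n},\qquad\Theta_n(a)=\frac1n\sum_\alpha\psi\big(h^1_\alpha(a),\dots,h^k_\alpha(a)\big).$$

*Step 1: tightness.* Run the weighted frozen program under $\mathbb P$, with $a$ in a compact box, and include $a$-derivatives in the definition of regularity. An Attend output is now a polynomially smooth function of $a$ and finitely many values, so Lemma B.1 is not needed. The sign identities in Lemma B.2 hold for every $a$ and can be differentiated in $a$.

The proof of Lemma B.3 therefore shows that all coordinates, the sums $\sum_\beta t_\beta g^l_\beta(a)g'^l_\beta(a)$, and the weighted average of $\psi$ are regular. Evaluating at $t^-$ gives bounded moments and
$$\|P_n(a)-P_n(b)\|_{L^q}+\|\Theta_n(a)-\Theta_n(b)\|_{L^q}\le C_q|a-b|$$
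on the box. Kolmogorov's criterion with $q>r$ shows that $(P_n,\Theta_n)$ is tight for locally uniform convergence.

*Step 2: finite-dimensional distributions.* Finitely many copies of the frozen program form one program covered by Fact 3.1. Hence
$$\Theta_n(a)\to\Theta(a):=\mathbb E\psi(Z^{h^1}(a),\dots,Z^{h^k}(a))$$
in every $L^q$.

Fix pairs $(l_u,a^u)$ for $u\in[q]$, and let $Y^u_\beta=g^{l_u}_\beta(a^u)g'^{l_u}_\beta(a^u)$ in the weighted frozen program. Then
$$\mathbb E\prod_{u=1}^qP_{n,l_u}(a^u)=n^{-q/2}\sum_{\boldsymbol\beta\in[n]^q}M_{\boldsymbol\beta}(t^-),\qquad M_{\boldsymbol\beta}(t)=\mathbb E\prod_{u=1}^qY^u_{\beta_u}(t).$$
Every vector of the frozen program is unchanged when $t_\beta$ and column $\beta$ of all matrices are flipped together. So $M_{\boldsymbol\beta}$ is even in each coordinate. If $\beta$ occurs once in the tuple, the row flip shows that $M_{\boldsymbol\beta}=0$ on $\{t_\beta=0\}$. By evenness, $\partial_\beta M_{\boldsymbol\beta}$ vanishes there too.

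With $m_1,m_2$ as in Lemma B.2, Taylor's formula in each of the $m_1$ coordinates gives $|M_{\boldsymbol\beta}|\le C\tau^{2m_1}$. Such tuples contribute at most
$$Cn^{-q/2}n^{m_1+m_2}n^{-m_1}=Cn^{m_2-q/2}.$$
This tends to zero unless every index occurs exactly twice.

For a given perfect matching of $[q]$, dropping the requirement that its $q/2$ indices be distinct changes its contribution by $O(1/n)$. By Fact 3.1, the contribution therefore converges to
$$\lim_{n\to\infty}\mathbb E\prod_{\{u,v\}}\Big(\frac1n\sum_{\beta\le n}Y^u_\beta Y^v_\beta\Big)=\prod_{\{u,v\}}\operatorname{Cov}\big(\mathring P_{l_u}(a^u),\mathring P_{l_v}(a^v)\big).$$
The sum over matchings is Wick's formula. By the method of moments, the finite-dimensional distributions of $P_n$ converge to those of $\mathring P$.

*Step 3: substitution.* Steps 1 and 2 show that $\mathring P$ has a continuous version, that $\Theta$ is continuous, and that $(P_n,\Theta_n)$ converges in law to $(\mathring P,\Theta)$. The actual score vector $p$ solves (1) with $P_n$ in place of $\mathring P$, and $\theta_n=\Theta_n(p)$. This finite sequence of evaluations is continuous for locally uniform convergence. Hence $\theta_n$ converges in law to $\Theta(\mathring p)=\mathring\theta$. ∎

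### B.6 Proof of Corollary 3.2

Treat each component of $\psi$ separately. By exchangeability, $\mathbb E\theta_n=\mathbb E\psi(h^1_\alpha,\dots,h^k_\alpha)$. Apply Theorem 3.1 to a smooth compactly supported $f$ that equals the identity on $[-\sup|\psi|,\sup|\psi|]$. ∎

### B.7 Proof of Corollary 3.4

For each matrix $W$, take an independent matrix $U^W$ with i.i.d. $N(0,1/n)$ entries. Let a dot denote the derivative along $W\mapsto W+\eta U^W$ at $\eta=0$, taken in all matrices at once. Initial vectors have derivative zero.

The dotted vectors can be computed by appending a bounded number of lines for each original line.

- For MatMul, $\dot h=W\dot x+U^Wx$.
- For Nonlin, Mean and Norm, the chain rule uses only Nonlin and Mean lines.
- For Score, $\dot p$ is the sum of four scores, obtained by replacing one of $W,x,W',y$ by its derivative.
- For Attend, (4) gives $\dot h=\langle\dot v+v\dot p\rangle-\langle v\rangle\langle\dot p\rangle$, with the original logits.

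No new score is a logit, so the core is unchanged. Assumption 3.1 and separation of queries are both preserved, after enlarging $B$ if necessary.

Repeat this with $k$ independent families of directions, obtaining $\dot F^1,\dots,\dot F^k$. Write $2S=\sum_{l\le k}c_lc_l^\top$. Given the original weights and initial vectors, $\sum_lc_l^\top\dot F^l$ is centered Gaussian with variance $2\operatorname{tr}(SK_n)$. Thus
$$\mathbb Ee^{-\operatorname{tr}(SK_n)}=\mathbb E\cos\Big(\sum_lc_l^\top\dot F^l\Big).$$
By Corollary 3.2, this is within $C_Sn^{-\kappa}$ of $\mathbb E\cos(\sum_lc_l^\top Z^l)$, where the limiting vectors $Z^l$ do not depend on $S$.

For $S=uI$ this limit tends to $1$ as $u\downarrow0$, so $(K_n)$ is tight. All limit points have the same Laplace transform on the positive semidefinite cone. That cone has nonempty interior, so the limit points coincide. ∎

## C Nonsmooth Nonlinearities

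We prove Theorem 3.3. Its hypotheses imply Assumption 3.1(b) and separated queries.

For $\delta\in(0,1]$, convolve $f$, $\psi$ and every nonlinearity with a smooth compactly supported probability density at scale $\delta$. For a fixed $D$, each of these functions satisfies
$$|\phi_\delta(x)-\phi(x)|\le C\delta(1+|x|^D),\qquad|\partial^\nu\phi_\delta(x)|\le C_\nu\delta^{-|\nu|}(1+|x|^D),\qquad\sup|\phi_\delta|\le\sup|\phi|.$$
A superscript $\delta$ refers to the smoothed program with the same weights. Put
$$E_n=\mathbb Ef(\theta_n),\quad E_n^\delta=\mathbb Ef_\delta(\theta_n^\delta),\quad E=\mathbb Ef(\mathring\theta),\quad E^\delta=\mathbb Ef_\delta(\mathring\theta^\delta).$$

*Step 1: the smoothed program.* The constants in case (b) of Lemma B.1 do not depend on $\delta$. Each step of Lemma B.3 bounds a seminorm of the output by a polynomial in $\delta^{-1}$ and finitely many seminorms of the arguments. Only finitely many such bounds are needed for Proposition 4.1. Hence
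$$|E_n^\delta-E^\delta|\le C\delta^{-D'}/n,\tag{8}$$
where $D'$ depends only on the skeleton and $\psi$.

*Step 2: stability.* Work at $t=t^-$ under $\mathbb P_*$. We show by induction that every coordinate satisfies
$$\|h_\alpha\|_{L^q}+\|h^\delta_\alpha\|_{L^q}\le C_q,\qquad\|h_\alpha-h^\delta_\alpha\|_{L^q}\le C_q\delta\qquad(q\ge2).$$
For Nonlin, Mean and Norm, this follows from the pseudo-Lipschitz bounds and the inequalities of Hölder and Minkowski.

If the law of $(Y_\beta)$ is invariant under changing the sign of any one coordinate, Khintchine's inequality gives
$$\Big\|\sum_\beta t_\beta Y_\beta\Big\|_{L^q}\le C_q\Big\|\sum_\beta t_\beta^2Y_\beta^2\Big\|_{L^{q/2}}^{1/2}\le C_q\max_\beta\|Y_\beta\|_{L^q}.$$
The matrices of the current line occur in no earlier line. Column flips therefore give this invariance for $Y_\beta=\bar W_{\alpha\beta}x_\beta$, and row flips of the query matrix give it for $Y_\beta=g_\beta g'_\beta$. The same holds for $Y^\delta_\beta$ and for $Y_\beta-Y_\beta^\delta$. This handles MatMul and Score.

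For Attend, interpolate the logits and values linearly between the two programs. By convexity and Lemma B.1, the interpolated logits have bounded exponential moments. Lemma A.2 bounds the output in $L^q$. Together with (4), it also bounds the derivative along the interpolation by $C_q\delta$. This completes the induction.

Applying the same estimates to $\theta$ and removing the conditioning gives
$$|E_n-E_n^\delta|\le C(\delta+e^{-n}).\tag{9}$$

*Step 3: the limit.* Fix the program. Realize the Gaussian family of each line in Definition 3.1(A), and each Gaussian vector in (2), as $\Sigma^{1/2}\xi$, using the same independent standard Gaussians $\xi$ for all $a$ and $\delta$. The matrix square root is continuous. By induction and dominated convergence, $Z^{h,\delta}(a)$ is continuous in $(a,\delta)\in\mathbb R^r\times[0,1]$ in every $L^q$, where $\delta=0$ denotes the original program.

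The covariances (2) and the expectation of $\psi_\delta$ are therefore jointly continuous in $(a,\delta)$. It follows that $\mathring p^\delta\to\mathring p$ and $\mathring\theta^\delta\to\mathring\theta$ almost surely, so $E^\delta\to E$.

Letting $n\to\infty$ in (8) and (9) gives $|E^\delta-E^{\delta'}|\le C(\delta+\delta')$, with $C$ independent of the index sets. Letting $\delta'\to0$ gives $|E^\delta-E|\le C\delta$. Altogether,
$$|E_n-E|\le C\big(\delta+e^{-n}+\delta^{-D'}/n\big).$$
The choice $\delta=n^{-1/(D'+1)}$ proves Theorem 3.3 with $c=1/(D'+1)$. ∎
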